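# Redundancy and Disparity in Block Incoherent Dictionaries

Claude

*Autonomous unpublished manuscript*

***Abstract*— The block selection guarantee of Peotta and Vandergheynst for Matching Pursuit requires every block to have disparity below one, that is, to contain a basis with a strictly diagonally dominant Gram matrix. This paper asks whether redundancy alone produces such a basis. For real blocks of rank $K$ and redundancy parameter at least $\beta$, we show that the worst case disparity equals $K(1-\beta^2)-1$ up to an additive error $2\beta^2$. It crosses one when $1-\beta^2$ is of order $1/K$. Random blocks do much better. For $M$ independent uniform atoms and $K\to\infty$, the disparity is asymptotic to $\kappa\sqrt K\,M^{-2/(K-1)}$, with $\kappa=\sqrt{\pi/2}\,e^{-3/4}$, when $\lim M^{1/K}$ exceeds an explicit constant $1.294\ldots$, and this law fails below that constant. Random blocks therefore reach disparity one at $M=((\kappa^2+o(1))K)^{K/4}$, roughly the square root of the size required by any guarantee based on $\beta$ alone.**

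## I. Introduction

Classical guarantees for greedy sparse approximation assume that the atoms of the dictionary are nearly orthogonal [1]. Peotta and Vandergheynst [2] weakened this assumption by splitting the dictionary into mutually incoherent blocks, each of which may be very redundant. They proved that Matching Pursuit (MP) selects only correct blocks, for every signal spanned by $m$ blocks, whenever

$$K\mu_{1_B}(m)+\xi(\mathcal D)+K\mu_{1_B}(m-1)<1. \tag{1}$$

Here $K$ is the largest rank of a block and $\mu_{1_B}$ is the cumulative coherence between blocks. The term $\xi(\mathcal D)$ is the largest *disparity* of a block, which measures the coherence of the best basis it contains. A second quantity, the *redundancy parameter* $\beta$, measures how densely a block fills its span and is used in [2] to study the rate of approximation.

The dictionaries of [2] are built by adding atoms to an orthonormal basis of each block, which makes the disparity vanish. If one starts instead from a given redundant dictionary, as the conclusion of [2] proposes, a good basis has to be present already. This raises the question studied here: *how much redundancy forces a small disparity?* We show that the disparity is about $K(1-\beta^2)$ in the worst case, but only about $0.592\sqrt K(1-\beta^2)$ for sufficiently redundant random blocks of large rank.

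To our knowledge this question has not been considered. Later recovery results either take the atoms of each block to be linearly independent [3], or use a covering radius and extract no basis [4]. Restricted invertibility [5] finds well conditioned subsets of proportional size, whereas we need a full basis and control of the absolute row sums of its Gram matrix. Work on the near orthogonality of random vectors, such as [6], concerns typical tuples rather than the best one. The closest geometric result is Zakharov's theorem [7] that a subset of the sphere whose measure exceeds an absolute constant $c_0<1$ contains an orthonormal basis. It does not apply to finite blocks.

The paper is organized as follows. Section II gives the definitions. Sections III and IV treat arbitrary and random blocks respectively. Section V presents examples and consequences for dictionary design, and we conclude with the questions that remain open.

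## II. Disparity and Redundancy

A *block* $B$ is a finite set of unit vectors, called atoms, spanning a real space of dimension $K\ge2$, which we identify with $\mathbb R^K$. The Gram matrix of unit vectors $g_1,\dots,g_K$ is written $I+E$, and we set

$$R(g_1,\dots,g_K)\triangleq\max_k\sum_{l\ne k}|\langle g_k,g_l\rangle| .$$

By Geršgorin's theorem the operator norm satisfies $\|E\|\le R$. The first two definitions come from [2].

*Definition 1:* The *disparity* $\xi(B)$ is the minimum of $R$ over all bases of $\mathbb R^K$ contained in $B$.

*Definition 2:* The *redundancy parameter* is $\beta(B)\triangleq\min_{\|u\|=1}\max_{g\in B}|\langle u,g\rangle|$.

*Definition 3:* For $0<\beta<1$, the *worst case disparity* is
$$\Xi_K(\beta)\triangleq\sup\{\xi(B):\ \beta(B)\ge\beta\}.$$

A *random block* consists of $M\ge K$ independent atoms, uniform on the sphere. We measure the size of a block through
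$$w\triangleq M^{-2/(K-1)},$$
a choice explained by the following standard covering estimate.

*Lemma 1:* Every block with $M$ atoms satisfies $1-\beta(B)^2\ge w$. For a random block with $K\to\infty$ and $\log\log M=o(K)$, we have $(1-\beta(B)^2)/w\to1$ in probability.

*Proof.* The squared distance from a uniform unit vector to a fixed line has the law $\mathrm{Beta}(\frac{K-1}2,\frac12)$. If $F$ is its distribution function, the ratio $F(y)/y^{(K-1)/2}$ increases to $1$ on $(0,1]$, and it is at least $1/K$ when $K\ge3$. Every unit vector lies within distance $\sqrt{1-\beta(B)^2}$ of one of $M$ lines. Thus $MF(1-\beta(B)^2)\ge1$, which gives the first claim.

For the second, fix $\varepsilon>0$. We may assume $e^\varepsilon w<1$. Take a net of the sphere with mesh $\sqrt w/K$ and at most $(3K/\sqrt w)^K=\exp(e^{o(K)})$ points. A given point is farther than $\sqrt{e^\varepsilon w}$ from all $M$ lines with probability at most $\exp(-e^{\varepsilon(K-1)/2}/K)$. A union bound ends the proof. □

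## III. Worst Case Disparity

Throughout this section $s\triangleq\sqrt{1-\beta^2}$.

*Theorem 1:* For every $K\ge2$ and $0<\beta<1$,

$$Ks^2-1\ \le\ \Xi_K(\beta)\ \le\ Ks^2-1+2\beta^2, \tag{2}$$

and also

$$\Xi_K(\beta)\le s\sqrt{K-1}+(K-2)s^2. \tag{3}$$

Moreover $\Xi_K(\beta)<1$ if $s^2<1/(2K-3)$, and $\Xi_K(\beta)>1$ if $s^2>2/K$.

The upper bounds use an exchange argument like those for maximal volume submatrices [8], with a different objective. The lower bound uses the familiar fact that every orthonormal basis meets a thin equatorial band.

*Proof of Theorem 1.* Let $\beta(B)\ge\beta$. Choose a basis $g_1,\dots,g_K$ in $B$ that minimizes
$$\Phi=\sum_{k<l}|\langle g_k,g_l\rangle|,$$
and number it so that the largest row sum $R$ belongs to $g_K$. Let $u$ be a unit vector orthogonal to $g_1,\dots,g_{K-1}$. Some atom has the form $g=\alpha u+h$ with $|\alpha|\ge\beta$, $h\perp u$ and $\|h\|\le s$.

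Replacing $g_K$ by $g$ gives another basis. By minimality, with suitable signs $\sigma_k$,

$$R\le\sum_{k<K}|\langle g,g_k\rangle|=\Big\langle h,\sum_{k<K}\sigma_kg_k\Big\rangle\le s\sqrt{K-1+2\Phi-2R}.$$

Since $2\Phi\le KR$, we get $R\le s\sqrt{K-1+(K-2)R}$. Hence $\xi(B)\le t_+$, the positive root of

$$t\,\big(t-(K-2)s^2\big)=(K-1)s^2. \tag{4}$$

The left side of (4) is at least the right side at $t=(K-2)s^2+1$ and at $t=(K-2)s^2+s\sqrt{K-1}$. This proves (3) and the upper bound in (2). It is strictly larger at $t=1$ when $(2K-3)s^2<1$, and then $t_+<1$.

For the lower bound take $s'<s$, and consider the unit vectors with $|\langle g,e_1\rangle|\ge s'$. Every direction is within angle $\arcsin s'$ of this set, so it has a finite subset $B$ with $\beta(B)\ge\beta$. Any $K$ atoms of $B$ satisfy
$$1+R\ge\|I+E\|\ge\sum_k\langle g_k,e_1\rangle^2\ge Ks'^2 .$$
Letting $s'\to s$ proves the remaining claims. □

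The proof is constructive. Each exchange is one MP selection applied to $u$. The function $t\mapsto s\sqrt{K-1+(K-2)t}$ has slope at most $1/2$ beyond $t_+$, so an exchange lowers $\Phi$ by at least $\eta/2$ as long as $R>t_++\eta$. From any basis, at most $K^2/\eta$ exchanges therefore give $R\le t_++\eta$.

For fixed $K$ and small $s$, the lower bound in (2) is empty. The next result shows that the linear dependence on $s$ in (3) is nevertheless correct.

*Theorem 2:* For every $K\ge2$ there is $c_K>0$ such that $\Xi_K(\beta)\ge c_Ks$ for all $0<\beta<1$.

We use the fact that a quadratic form sums to its trace over every orthonormal basis, and place the atoms on level sets that violate this identity modulo a small number. The device is modeled on the shell colorings of Euclidean Ramsey theory [9]. We take two forms, because each has critical points.

*Proof of Theorem 2.* By monotonicity it suffices to treat small $s$. Let $A_1=\mathrm{diag}(1,\dots,K)/K$ and $A_2=OA_1O^T$, where $O$ is an orthogonal matrix with no zero entry. Put $F_i(g)=\langle A_ig,g\rangle$. The spherical gradient $\nabla F_i$ has norm at most $2$ and vanishes only at eigenvectors of $A_i$.

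No entry of $O$ equals $0$ or $\pm1$, so no orthonormal basis contains eigenvectors of both matrices. By compactness there is $\rho\in(0,1)$, depending only on $K$, such that

$$R(g_1,\dots,g_K)\le\rho\ \Longrightarrow\ \min_k\|\nabla F_i(g_k)\|\ge\rho\ \text{ for some } i\in\{1,2\}. \tag{5}$$

Set $h_1=\rho s/9$, $h_2=\rho h_1/(33K)$ and
$$\Lambda_i=\frac{\operatorname{tr}A_i+h_i/2}{K}+h_i\mathbb Z .$$
Let $\mathcal C$ be the set of unit vectors $g$ such that, for each $i$, either $\|\nabla F_i(g)\|<\rho$ or $\operatorname{dist}(F_i(g),\Lambda_i)\le h_i/(4K)$.

We first show that $\mathcal C$ comes close to every unit vector $u$. If $\|\nabla F_1(u)\|\ge\rho/2$, follow the gradient flow of $F_1$ until its value lies in $\Lambda_1$. Otherwise do not move. From the point reached, do the same with $F_2$.

For small $s$, both gradient norms vary by less than $\rho/4$ along any arc of length $s$. Move $i$ thus has length at most $4h_i/\rho$, and if it is skipped then $\|\nabla F_i\|$ stays below $\rho$. The second move changes $F_1$ by at most $8h_2/\rho<h_1/(4K)$. The endpoint is therefore in $\mathcal C$, within distance $8s/9$ of $u$. Consequently a finite subset $B\subset\mathcal C$ has $\beta(B)\ge\beta$.

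Now let the columns of $U$ be $K$ atoms of $B$ with $R\le\rho$, and take $i$ from (5). The number
$$\sum_kF_i(g_k)-\operatorname{tr}A_i=\operatorname{tr}\big(A_i(UU^T-I)\big)$$
lies within $h_i/4$ of $h_i/2+h_i\mathbb Z$, so its magnitude is at least $h_2/4$. Since $U$ is square, this magnitude is also at most $K\|U^TU-I\|\le KR$. We conclude that $\xi(B)\ge\min\{\rho,h_2/(4K)\}$. □

## IV. Disparity of Random Blocks

The blocks constructed above are highly structured. To describe typical blocks, define

$$\kappa\triangleq\sqrt{\frac\pi2}\,e^{-3/4}=0.5920\ldots,\qquad w_\star\triangleq\frac1{2\sqrt2\,\kappa}=0.5971\ldots$$

The critical value $w=w_\star$ corresponds to $M^{1/K}\to w_\star^{-1/2}=1.294\ldots$

*Theorem 3:* Let $B$ be a random block with $M=M(K)\ge K$ atoms, and suppose that $w\to w_\infty\in[0,1]$ as $K\to\infty$.

1) If $w_\infty<w_\star$, then $\xi(B)/(w\sqrt K)\to\kappa$ in probability.
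2) If $w_\infty>w_\star$, there is $c>0$ such that $\xi(B)\ge(\kappa+c)\,w\sqrt K$ with probability tending to one.
3) If $w_\infty=1$, that is $M=e^{o(K)}$, then $\xi(B)/\sqrt K\to\sqrt{2/\pi}$ in probability.

When $\log\log M=o(K)$, Lemma 1 turns the first part into
$$\xi(B)=(\kappa+o(1))\sqrt K\,\big(1-\beta(B)^2\big).$$
The third part says that subexponential redundancy gives no first order gain over a single random basis.

The proof uses first and second moments, as for cliques in random graphs [10], with each basis weighted so that its inner products behave like independent Laplace variables. The transition at $w_\star$ occurs when a matrix with such entries ceases to be a Gram matrix.

We need some notation and three known facts. Let $n_j=j(j-1)/2$ and $n=n_K$. Symmetric $j\times j$ matrices with zero diagonal are identified with $\mathbb R^{n_j}$. We write $|E|_1=\sum_{k<l}|E_{kl}|$, and $E_S$ for a principal submatrix. The letters $c,C$ denote positive constants independent of $K$.

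*Gram density* [11, Sec. 5.1]. For $j\le D$ independent uniform unit vectors in $\mathbb R^D$, the matrix $E$ has density

$$p_{D,j}(E)=\frac{\det(I+E)^{(D-j-1)/2}}{Z_{D,j}},\qquad Z_{D,j}=\prod_{i=1}^{j-1}\frac{\pi^{i/2}\,\Gamma(\frac{D-i}2)}{\Gamma(\frac D2)}, \tag{6}$$

on the set where $I+E$ is positive definite.

*Semicircle law* [12]. Let $X$ be symmetric with zero diagonal. Suppose that its entries above the diagonal are independent, with a fixed centered law of variance $\sigma^2$ and finite fourth moment. Then, in probability, the spectral distribution of $X/\sqrt K$ tends to the semicircle law on $[-2\sigma,2\sigma]$, and $\|X\|/\sqrt K\to2\sigma$.

*Concentration* [13]. Let $H$ be a symmetric $j\times j$ matrix with independent entries on and above the diagonal, bounded by $a$. If $f$ is convex and $L$-Lipschitz, then

$$\mathbb P\big(|\operatorname{tr}f(H)-\mathbb E\operatorname{tr}f(H)|\ge y\big)\le C\exp\Big(-\frac{cy^2}{jL^2a^2}\Big). \tag{7}$$

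*Lemma 2:* Let $z=Z_{K,K}^{1/n}$. Then $Z_{K,j}\le z^{n_j}$ for $j\le K$. Both $z$ and $Z_{K+1,K}^{1/n}$ equal $(1+o(1))\,2e\kappa/\sqrt K$.

*Proof.* The numbers $\gamma_l=\sqrt\pi\,\Gamma(\frac{K-l}2)/\Gamma(\frac{K-l+1}2)$ increase with $l$, by log-convexity of $\Gamma$. Since $Z_{K,j}=\prod_{i<j}(\gamma_1\cdots\gamma_i)$, the geometric mean $Z_{K,j}^{1/n_j}$ increases with $j\ge2$.

Stirling's formula gives $\gamma_{K-k}=\sqrt{2\pi/k}\,e^{O(1/k)}$, so
$$\log Z_{K,K}=\sum_{k<K}\frac k2\log\frac{2\pi}k+O(K)=\frac n2\Big(\log\frac{2\pi}K+\frac12\Big)+O(K\log K).$$
The same computation applies to $Z_{K+1,K}$. Finally $e^{1/4}\sqrt{2\pi}=2e\kappa$. □

From now on $X$ is a symmetric $K\times K$ matrix with zero diagonal and independent upper entries of density $e^{-|x|}/2$, hence of variance $2$.

*Lemma 3:* Let $b=b(K)>0$ satisfy $2\sqrt{2K}\,b\to r<\infty$.

1) If $r>1$, then $\mathbb P(I+bX\succeq0)\le e^{-cn}$ for some $c>0$ and all large $K$.
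2) If $r<1$ and $\varepsilon>0$, then $\mathbb P(bX\in\Omega)\to1$. Here $\Omega$ is the set of $E$ such that $I+E\succ0$, all absolute row sums of $E$ are at most $e^\varepsilon Kb$, and every index set $S$ of size $j\ge1$ satisfies

$$|E_S|_1\ge b\,(n_j-jK^{3/4}),\qquad\det(I+E_S)\ge e^{-j/2}. \tag{8}$$

*Proof.* Let $X'$ be obtained from $X$ by setting to zero the entries of magnitude larger than $T$.

1) Choose a constant $T$ so large that the limiting semicircle of $bX'$ still has radius above one. Condition on the positions of the removed entries. Then $X'$ and $X-X'$ are independent, and the remaining entries of $X'$ are independent with even log-concave densities.

By Prékopa's theorem on marginals [14], the conditional probability
$$q(Y)=\mathbb P\big(I+b(X'+Y)\succeq0\big)$$
is log-concave in the zero-diagonal matrix $Y$. It satisfies $q(\Sigma Y\Sigma)=q(Y)$ for every diagonal sign matrix $\Sigma$. These conjugates of $Y$ average to zero, so $q(Y)\le q(0)$. (This is Mudholkar's form [15] of Anderson's inequality.) It follows that
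$$\mathbb P(I+bX\succeq0)\le\mathbb P(I+bX'\succeq0).$$

Take $f(x)=\max\{0,-1-x\}$. The last event forces $\operatorname{tr}f(bX')=0$, while $\mathbb E\operatorname{tr}f(bX')\ge cK$ by the semicircle law. Since $bT=O(K^{-1/2})$, inequality (7) gives the claim.

2) Fix $r'\in(r,1)$. With probability tending to one $\|bX\|\le r'$, which gives positive definiteness. Each absolute row sum of $X$ is a sum of $K-1$ standard exponential variables, and exceeds $e^\varepsilon K$ with probability at most $e^{-cK}$.

A sum of $d$ such variables is below $d-y$ with probability at most $e^{-y^2/(2d)}$. The first inequality of (8) thus fails for some $S$ with probability at most $2^Ke^{-K^{3/2}}$.

For the determinants take $T=\log^2K$, so that $X=X'$ with probability tending to one. Let $f(x)=-\log(1+x)$ for $x\ge-r'$, continued by its tangent line below $-r'$. This function is convex and Lipschitz. In terms of the Catalan numbers $C_k$, which satisfy $\sum_{k\ge1}C_k4^{-k}=1$, its mean under the semicircle law of radius $r$ is
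$$\sum_{k\ge1}\frac{C_k(r/2)^{2k}}{2k}\le\frac18+\frac14\cdot\frac34<\frac13 .$$
Hence $\mathbb E\operatorname{tr}f(bX')\le K/3$ for large $K$. The passage to expectations is justified because $\mathbb E\operatorname{tr}(bX')^2/K$ is bounded.

Jensen's inequality in an eigenbasis of $H_S$ gives $\operatorname{tr}f(H_S)\le\sum_{k\in S}f(H)_{kk}$ for every symmetric $H$. By exchangeability, $\mathbb E\operatorname{tr}f(bX'_S)\le j/3$. By (7), this trace exceeds $j/2$ with probability at most $C\exp(-cjK/\log^4K)$. There are at most $K^j$ sets of size $j$, and a union bound ends the proof. □

*Proof of Theorem 3.* We begin with the lower bounds in parts 1 and 2. Fix $\lambda>0$, and put
$$t=\lambda\kappa w\sqrt K,\qquad b=\frac{(K+1)\,t}{2n},\qquad\mathcal E=\{E:\ I+E\succeq0,\ |E|_1\le nb\}.$$
The density of $bX$ is at least $(2eb)^{-n}$ on $\mathcal E$, so

$$\operatorname{vol}\mathcal E\le(2eb)^n\,\mathbb P(I+bX\succeq0). \tag{9}$$

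Consider $K$ random atoms. The event $R\le t$ implies $|E|_1\le Kt/2$. If $t\le1/2$, it also implies $\det(I+E)\ge2^{-K}$, and (6) gives
$$\mathbb P(R\le t)\le2^{K/2}\operatorname{vol}\mathcal E/Z_{K,K}.$$

If $t>1/2$, we avoid the singularity of (6) by adding one dimension. Write independent uniform unit vectors of $\mathbb R^{K+1}$ as $(\sqrt{1-\tau_k^2}\,g_k,\tau_k)$, with $\tau_k$ independent of $g_k$. Their matrix $\hat E$ has constant density $1/Z_{K+1,K}$ on its support. The density of $|\tau_k|$ is nonincreasing, so all $|\tau_k|\le1/(2K)$ with probability at least $(2K)^{-K}$. On this event, $R\le t$ implies $|\hat E|_1\le Kt/2+1/8\le nb$. Therefore
$$\mathbb P(R\le t)\le(2K)^K\operatorname{vol}\mathcal E/Z_{K+1,K}.$$

There are at most $M^K=w^{-n}$ bases in $B$. In both cases, (9) and Lemma 2 yield

$$\mathbb P\big(\xi(B)\le t\big)\le(\lambda+o(1))^n\,\mathbb P(I+bX\succeq0). \tag{10}$$

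This tends to zero for every $\lambda<1$, which is the lower bound in part 1.

Next observe that $2\sqrt{2K}\,b\to\lambda w_\infty/w_\star$. If $w_\infty>w_\star$, Lemma 3 bounds the last factor of (10) by $e^{-cn}$ at $\lambda=1$. That factor is nonincreasing in $b$, so (10) also tends to zero at $\lambda=e^{c/2}$. This proves part 2.

We turn to the upper bound in part 1. Fix $\varepsilon>0$ with $e^\varepsilon w_\infty<w_\star$, and now define $b$ by $2eb=e^\varepsilon zw$. The second part of Lemma 3 applies, with $r=e^\varepsilon w_\infty/w_\star$. Let $\varphi$ be the density of $bX$, and give each $K$-tuple of atoms the weight
$$W(g_1,\dots,g_K)=\frac{\varphi(E)\,\mathbf 1_\Omega(E)}{p_{K,K}(E)} .$$
This is a symmetric function, and $\mathbb EW=\mathbb P(bX\in\Omega)\to1$. Let $\overline W$ be its average over all $K$-subsets of $B$. We show that $\operatorname{Var}\overline W\to0$.

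Let $S=\{1,\dots,j\}$ and $W_j=\mathbb E[W\mid g_1,\dots,g_j]$. By rotation invariance $W_j$ depends only on $E_S$, so $W_j\,p_{K,j}$ is the marginal of $\varphi\mathbf 1_\Omega$ on these entries. This marginal vanishes unless (8) holds, in which case it is at most
$$(2b)^{-n_j}e^{-|E_S|_1/b}\le(2eb)^{-n_j}e^{jK^{3/4}}.$$

For large $K$ we have $e^\varepsilon w<w_\star<e^{-1/2}$. By (8), and since $\det(I+E_S)\le1$,
$$\det(I+E_S)^{-(K-j-1)/2}\le\det(I+E_S)^{-(K-j)/2}\le(e^\varepsilon w)^{-j(K-j)/2}.$$
Combining these bounds with (6) and Lemma 2 gives

$$W_j\le e^{jK^{3/4}}(e^\varepsilon w)^{-n_j-j(K-j)/2}=\Big(Me^{K^{3/4}-\varepsilon(K-1)/2}\Big)^j. \tag{11}$$

Disjoint subsets have independent weights. For two subsets sharing $j$ atoms, the covariance is at most $\mathbb EW_j^2$. This is bounded by (11), because $\mathbb EW_j\le1$. The proportion of such pairs is at most $(K^2/M)^j$, so
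$$\operatorname{Var}\overline W\le\sum_{j\ge1}\Big(K^2e^{K^{3/4}-\varepsilon(K-1)/2}\Big)^j\to0 .$$
With probability tending to one $\overline W>0$, and then some $K$-subset has $E\in\Omega$. It is a basis with
$$R\le e^\varepsilon Kb=(e^{2\varepsilon}+o(1))\,\kappa w\sqrt K .$$
As $\varepsilon$ is arbitrarily small, part 1 follows.

It remains to prove part 3. Given $g_k$, the $k$th row sum of $K$ random atoms consists of $K-1$ independent terms, of mean $(1+o(1))\sqrt{2/(\pi K)}$ and subgaussian at scale $K^{-1/2}$. The first $K$ atoms therefore give the upper bound.

For the lower bound fix a small $\eta>0$. Let $U_j=[g_1\cdots g_j]$ and $\Delta_j=\sum(\sigma-3)_+^2$, the sum being over the singular values of $U_j$. This is the squared Frobenius distance from $U_j$ to the matrices of norm at most $3$, so $\Delta_j\le\Delta_K$. Since $\|U_K\|\to2$ in probability [12], concentration on products of spheres [16] gives $\mathbb P(\Delta_K>\eta K/4)\le e^{-cK^2}$.

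Condition on $U_j$, with $\Delta_j\le\eta K/4$. Let $Q$ project orthogonally away from the left singular vectors with $\sigma>6$. Those singular values satisfy $\sigma^2\le4(\sigma-3)^2$, so
$$\sum_{k\le j}\|Qg_k\|\ge\sum_{k\le j}\|Qg_k\|^2\ge j-\eta K.$$
For a standard Gaussian vector $\zeta$, the function $\|U_j^TQ\zeta\|_1$ is $6\sqrt K$-Lipschitz, with mean at least $\sqrt{2/\pi}\,(j-\eta K)$. It falls below $\sqrt{2/\pi}\,(j-2\eta K)$ with probability at most $e^{-cK}$. Translating a symmetric convex set cannot increase its centered Gaussian measure, so the same bound holds for $\|U_j^T\zeta\|_1$.

Write $g_{j+1}=\zeta/\|\zeta\|$, where $\|\zeta\|\le(1+\eta)\sqrt K$ except with probability $e^{-cK}$. We obtain

$$\sum_{k\le j}|\langle g_k,g_{j+1}\rangle|\ge\sqrt{\frac2{\pi K}}\,(j-3\eta K), \tag{12}$$

except with conditional probability $e^{-cK}$. The probability that $\Delta_K\le\eta K/4$ and (12) fails for more than $\eta K$ indices is thus at most $2^Ke^{-c\eta K^2}$. Outside an event of probability $e^{-c'K^2}$, with $c'=c'(\eta)>0$,
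$$R\ge\frac2K|E|_1\ge\frac2K\sqrt{\frac2{\pi K}}\,(n-4\eta K^2).$$
A union bound over the $M^K=e^{o(K^2)}$ bases, followed by $\eta\to0$, ends the proof. □

For fixed rank the disparity has an exact limit law.

*Theorem 4:* Fix $K\ge2$, and let $v_K$ be the volume of the set of $E\in\mathbb R^n$ whose absolute row sums are at most one. For a random block with $M\to\infty$, and every $\tau>0$,
$$\mathbb P\big(\xi(B)>\tau w\big)\to\exp\Big(-\frac{v_K\,\tau^n}{K!\,Z_{K,K}}\Big).$$

*Proof of Theorem 4.* Let $t=\tau w$, and let $N$ count the $K$-subsets with $R\le t$. By (6), each subset is counted with probability $p=(1+o(1))v_Kt^n/Z_{K,K}$. Since $M^Kw^n=1$, we have $\mathbb EN\to v_K\tau^n/(K!Z_{K,K})$.

Two subsets sharing $j$ atoms, $1\le j<K$, are independent given those atoms. By (6), both are counted with probability $O(t^{2n-n_j})$. The sum over these pairs is
$$O(M^{2K-j}t^{2n-n_j})=O(M^{-j(K-j)/(K-1)})\to0.$$
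The sum of $p^2$ over intersecting pairs is $O(1/M)$. The Chen–Stein inequality [17] bounds $|\mathbb P(N=0)-e^{-\mathbb EN}|$ by the total of these sums. □

By Lemma 1, a random block of fixed rank thus has disparity $O(1-\beta^2)$ in probability. By Theorems 1 and 2, the worst case has exact order $\sqrt{1-\beta^2}$.

## V. Examples and Consequences

Suppose that all blocks of a dictionary have rank at most $K$ and redundancy parameter at least $\beta$. Theorem 1 allows us to replace $\xi(\mathcal D)$ in (1) by the right side of (3), with no orthonormal basis planted in the blocks. The following examples show what such a guarantee costs.

*Example 1:* Take $P\ge2$ atoms spanning equally spaced lines in a plane, as in [2]. Here $s=\sin(\pi/(2P))$. The disparity is $0$ for even $P$ and $s$ for odd $P$. Bound (3) is thus attained for $K=2$.

*Example 2:* The value of $\beta$ can guarantee $\xi<1$ only if $1-\beta^2\le2/K$. By Lemma 1 this requires
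$$M\ge(K/2)^{(K-1)/2}.$$
In contrast, a random block with $M=\lceil(aK)^{K/4}\rceil$ has $w\sqrt K\to a^{-1/2}$, and Theorem 3 gives $\xi(B)\to\kappa/\sqrt a$. Its disparity crosses one at
$$a=\kappa^2=\frac\pi2\,e^{-3/2}=0.3504\ldots$$
For smaller $a$, condition (1) fails with probability tending to one, even if the blocks are mutually orthogonal. MP itself selects correct blocks in that orthogonal case, so this is a limitation of the sufficient condition.

*Example 3:* Suppose that random atoms arrive one at a time, and each must be accepted or rejected irrevocably. The goal is to accept $K$ atoms with $R\le1/2$.

Let $U$ list the first $K-1$ accepted atoms. We may assume $U^TU\succeq I/2$, since otherwise the rule has already failed. The projection $y$ of a new atom onto their span has density $\Gamma(K/2)\pi^{-K/2}(1-\|y\|^2)^{-1/2}$. Success requires $\|U^Ty\|_1\le1/2$, which defines a region of volume at most $2^{K/2}/(K-1)!$ on which $\|y\|^2\le1/2$.

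Every such rule therefore succeeds with probability at most $M(C/K)^{K/2}$. It needs at least $K^{(1/2-o(1))K}$ atoms, although a suitable basis exists among the first $K^{(1/4+o(1))K}$.

## VI. Conclusions and Outlook

Redundancy does force a block to contain a nearly orthogonal basis. Disparity below one is guaranteed once $1-\beta^2$ is below a constant multiple of $1/K$, and a simple exchange procedure then finds the basis. Random blocks of large rank get there already at $1-\beta^2\sim1/(\kappa\sqrt K)$. Both cases need superexponentially many atoms, which supports the choice made in [2] of starting each block from an orthonormal basis.

Several questions are left open. We have located the asymptotic worst case threshold for $K(1-\beta^2)$ only between $1/2$ and $2$, and we have not determined the dependence on $K$ in Theorem 2. For random blocks, the exact asymptotic constant is unknown when $w_\star\le w_\infty<1$. It would also be interesting to know whether the bases provided by the first part of Theorem 3 can be found in time polynomial in $M$.
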